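# A strongly polynomial algorithm for minimum cost flows with a side constraint of fixed modulus

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we consider integer minimum cost flow problems with one additional linear equation over a finite abelian group, such as a congruence modulo $\Delta$. For every fixed group, we show that the problem can be solved by a deterministic strongly polynomial algorithm, provided the linear relaxation is not unbounded. Costs, capacities and supplies are arbitrary; the exponent of the running time depends on the group. For fixed $\Delta$, we can therefore minimize, over the integer flows of a network with finite capacities, any rank-two cost that is nondecreasing in one linear form and, up to a linear trend, $\Delta$-periodic in another integral one. We can also find a minimum weight bipartite perfect matching whose number of red edges has a prescribed residue modulo $\Delta$.

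**Key words:** Global optimization, low rank structure, minimum cost flow, congruency constraint, strongly polynomial algorithm.

## 1. Introduction

A nonconvex network problem often becomes tractable when its objective depends on only a few linear forms [8]. Kuno [9] showed this for directed paths whose cost is a monotonic function of $c^1x$ and $c^2x$, with $c^2$ binary. For each value of $c^2x$ he solves a shortest path problem with a side constraint, and then compares the results. His dynamic program uses the absence of capacities, which lets any part of a path be replaced by a cheaper one. A recent preprint [16] handles budget constraints for a fixed number of disjoint paths.

For flows of arbitrary value, the side constraint is an obstacle even when only the residue of $c^2x$ matters. This happens, for instance, when a resource $c^2x$ is bought in lots of size $\Delta$, so that the cost is $c^1x+\alpha\lceil c^2x/\Delta\rceil$. The same problem is a basic case of integer programming with bounded subdeterminants. Artmann, Weismantel and Zenklusen [2] solved it for $\Delta=2$, even for totally unimodular systems. For larger fixed moduli and groups, Nägele et al. [12,13] gave algorithms for the network case that are randomized and require costs encoded in unary. Both restrictions come from a reduction to exact matching [3,11]. Du [4] has announced a deterministic algorithm for unweighted bipartite exact matching, but the reduction to that problem still requires unary costs. A compact linear formulation does not exist even for $\Delta=2$ [6].

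In this paper, we remove both restrictions for every fixed finite abelian group. The main step is a rerouting theorem: if many subpaths of a flow are highly connected to one another, then the flow can be rerouted away from one of them without changing its value in the group. We prove it using the determinantal description of disjoint paths [10] and an elimination of summands in the spirit of Kayal and Saxena [7]. The algorithm itself evaluates no determinant. It keeps one cheapest partial solution for each boundary, each group element and each of polynomially many regions defined by distances. Tables of this kind have been used by Zhao and Xiao [15] for undirected disjoint paths, and we claim no novelty for the device itself.

The paper is organized as follows. In Section 2, we state the results and reduce the problem to one on circulations with unit capacities. In Section 3, we prove the rerouting theorem. In Section 4, we deduce that an optimal circulation cannot stay long in a small ball of a suitable metric. Section 5 gives the algorithm, and Section 6 comments on its limits.

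## 2. Minimum cost flow problem with a group constraint

Let $G=(N,A)$ be a digraph with $n$ nodes and $m$ arcs. Let $\Phi\subset R^m$ be the polyhedron of flows that meet given integer supplies and given integer (possibly infinite) lower and upper bounds. Let $\Gamma$ be an abelian group of order $t$. Each arc $e$ has a rational cost $c_e$ and a *label* $\gamma_e\in\Gamma$. Given $g\in\Gamma$, our problem is

$$\text{(MGF)}\qquad \text{minimize}\ \Big\{cx \;\Big|\; x\in\Phi\cap Z^m,\ \sum_{e\in A}x_e\gamma_e=g\Big\}.$$

We assume that $cx$ is bounded from below on $\Phi$.

THEOREM 2.1. *For every fixed $\Gamma$, a deterministic strongly polynomial algorithm solves (MGF) or reports that it is infeasible.*

With $\Gamma=Z/\Delta Z$, this includes minimum weight bipartite perfect matching with a congruence on the number of red edges. It also applies to rank-two costs.

COROLLARY 2.2. *Fix a positive integer $\Delta$. Let $\Phi$ be bounded, and let $f(x)=h(c^1x,c^2x)$ with $c^1$ rational and $c^2$ integral. Suppose that $h$ is nondecreasing in its first argument and that $h(y_1,y_2+\Delta)=h(y_1+\alpha,y_2)$ for a given rational $\alpha$. Then $f$ can be minimized over $\Phi\cap Z^m$ in strongly polynomial time plus at most $\Delta$ evaluations of $f$.*

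*Proof.* If $c^2x\equiv\lambda \pmod \Delta$, then $f(x)=h(c^1x+\alpha(c^2x-\lambda)/\Delta,\ \lambda)$. It suffices to minimize $(c^1+\alpha c^2/\Delta)x$ in each residue class. □

We use the following conventions. Paths and cycles are directed and simple, and a path may be a single node. For an arc set $E$, we write $c(E)$ and $\gamma(E)$ for its total cost and label. Its *boundary* $\partial E\in Z^N$ is outdegree minus indegree, and $E$ is a *circulation* if $\partial E=0$. For $X\subset N$, we denote by $E[X]$ the set of arcs of $E$ with both ends in $X$. Reversing an arc negates its label. By comparing partial sums, we see that

(Z) among any $t$ elements of $\Gamma$, some nonempty subfamily has sum zero.

LEMMA 2.3. *To prove Theorem 2.1, it suffices to find in polynomial time a cheapest circulation $F\subset A$ with $\gamma(F)=g$ under the following assumptions: $G$ has no loops, the costs are positive integers of $O(m^3)$ bits, and distinct arc sets have distinct costs.*

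*Proof.* Subdivide any loops. Ignoring the group constraint, compute an optimal integer flow $x^0$ and optimal node potentials in strongly polynomial time [1,14]. The residual arcs have nonnegative reduced costs. Any feasible $x$ is obtained from $x^0$ by sending unit flows around residual cycles. By (Z), we may discard cycles until fewer than $t$ remain, without changing the label or raising the cost. Hence we may replace each residual arc of capacity $u$ by $\min\{u,t\}$ parallel unit arcs, and seek a cheapest circulation of label $g-\sum x^0_e\gamma_e$.

Let $m$ now count the new arcs. Frank and Tardos [5] compute in strongly polynomial time, from a rational $c$, an integer vector $c'$ with entries of $O(m^3)$ bits such that $c'z$ and $cz$ have the same sign for all $z\in\{0,\pm1\}^m$. We apply this to the reduced costs, and give the $i$th arc the cost $2^{m+1}c'_i+2^i$. □

## 3. Rerouting without changing the label

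Costs play no part in this section. A *$(k,M,q)$-configuration* consists of

- a loopless digraph $G$ with labels in $\Gamma$;
- an arc set $F$ that is a union of at most $k$ arc-disjoint paths, one of which is called $Y$;
- node-disjoint subpaths $B_1,\dots,B_M$ of $Y$, in this order, called *blocks*;
- a set $E_i$ of arcs of $B_i$ for each $i$.

We require that $G-\bigcup_iE_i$ contain $q$ arc-disjoint paths from any block to any other. A *substitute* is an arc set $F'$ with $\partial F'=\partial F$.

THEOREM 3.1. *For every $\Gamma$ and $k$, there are $M$ and $q$ such that every $(k,M,q)$-configuration has a substitute $F'$ with $\gamma(F')=\gamma(F)$ and $F'\cap E_i=\emptyset$ for some $i$.*

For a function $\psi:N\to\Gamma$, a *shift* adds $\psi(u)-\psi(v)$ to the label of each arc $(u,v)$. It changes the labels of all substitutes by the same amount. We may therefore assume that all labels on $Y$ are zero. We put

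$$s=2t^2+2+k+t,\qquad \rho=2t(4s+3)+2s+2t+2,\qquad w=4t^2(2\rho+1)+1,$$

$$r=2tw+3\rho+4ts+3s+1.$$

In Sections 3.1 and 3.2 we assume $q\ge r$, fix an index $a$ with $r<a\le M-r$, and write $G_a=G-E_a$. Within the proofs there, "block" means a block other than $B_a$. A node set is *small* if it meets at most $\rho$ such blocks.

### 3.1. FANS

We first select subpaths at which flow can leave and rejoin $Y$.

LEMMA 3.2. *There are subpaths $T_1^+,T_1^-,\dots,T_t^+,T_t^-$ of distinct blocks, in this order along $Y$ and with $B_a$ between $T_1^+$ and $T_1^-$, such that the graph $G'$ obtained from $G_a$ by deleting their arcs satisfies the following.*

(a) *If at most $s$ arcs of $G'$ leave a node set, then the set or its complement is small.*

(b) *No small set left by at most $s$ arcs of $G'$ contains a $T_j^+$. No small set entered by at most $s$ arcs of $G'$ contains a $T_j^-$.*

(c) *There are a set $Z_0$ of at most $4ts$ arcs and at most $\rho$ exceptional blocks besides $B_a$ such that every walk in $G_a-Z_0$ beginning and ending in the remaining blocks lies in $G'$.*

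*Proof.* A small set misses some block. If it is left by at most $2s$ arcs of $G_a$, or entered by at most $2s$, then it contains no block, because $q>2s$. The blocks lie on two paths of $G_a$, which cross the border of such a set at most $4s+2$ times. Hence the set meets at most $4s+2$ blocks.

The *out-fan* of a block is its shortest initial segment $T$ that lies in no small set left by at most $2s$ arcs of $G_a$. It exists, since the whole block qualifies. By minimality, the tails of the arcs of $T$ lie in a small set $X_T$ left by at most $2s$ arcs; we take $X_T=\emptyset$ if $T$ is one node. The *in-fan* is defined symmetrically, using final segments, entering arcs and heads.

We show that (a) and (c) hold for any $2t$ fans from distinct blocks. Let $Z_0$ consist of the arcs leaving $X_T$ for the out-fans and those entering $X_T$ for the in-fans. Call a block exceptional if it contains one of the fans or meets one of the sets $X_T$. There are at most $2t(4s+3)$ of these. A walk with both ends outside $X_T$ that uses an arc of $T$ must use $Z_0$. This proves (c).

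Now let $X$ be left by at most $s$ arcs of $G'$. The nonexceptional blocks lie on at most $2t+2$ paths of $G'$, so $X$ splits at most $2s+2t+2$ of them. Any two of the others are joined in each direction by $q-4ts>s$ arc-disjoint paths of $G'$. They therefore all lie on the same side of $X$, and (a) follows.

It remains to choose the fans so that (b) holds. A family of at most $2t$ fans *spoils* an out-fan $T$ if some small set containing $T$ is left by at most $s$ arcs after the arcs of the family are deleted. The empty family does not spoil $T$. Suppose that $2\rho+2$ families, taken from pairwise disjoint sets of blocks, spoil $T$ by means of sets $X_1,\dots,X_{2\rho+2}$. Each $X_i$ meets blocks of at most $\rho$ families, and $(2\rho+2)\rho<\binom{2\rho+2}{2}$. So for some $i\ne j$, the set $X_i$ misses the blocks of the $j$th family and $X_j$ misses those of the $i$th. No arc leaving $X_i\cap X_j$ then belongs to either family. Thus at most $2s$ arcs of $G_a$ leave this small set, contrary to the definition of $T$.

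Taking a maximal collection of such families, we obtain a set of at most $2t(2\rho+1)$ *forbidden* blocks such that every family spoiling $T$ uses one of them. The same holds for in-fans.

Take $2t$ successive groups of $w$ blocks, the first before $B_a$ and the others after it. Choose one block from each group, uniformly and independently. Use the out-fan in odd groups and the in-fan in even groups. The probability that some chosen block is forbidden for the fan of another is at most $2t\cdot2t(2\rho+1)/w<1$. A fan's own arcs do not cross a set that contains it, so some choice satisfies (b). □

### 3.2. AN ALGEBRAIC ALTERNATIVE

A *character* is a homomorphism from $\Gamma$ to the nonzero complex numbers. Let $\chi_1=1,\chi_2,\dots,\chi_t$ be the characters.

LEMMA 3.3. *At least one of the following holds.*

(i) *Every element of $\Gamma$ is the label of a substitute disjoint from $E_a$.*

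(ii) *There are a character $\chi\neq1$, a set $Z$ of at most $r$ arcs, at most $r$ "bad" blocks including $B_a$, and a number $\varphi(B)\neq0$ for every other, "good", block $B$, with the following property. Every walk $P$ in $G_a-Z$ from a good block $B$ to a good block $B'$, possibly the same, satisfies*

$$\chi(\gamma(P))=\varphi(B')/\varphi(B). \tag{3.1}$$

*Proof.* Take the fans of Lemma 3.2. For each $j$, remove from $F$ the part of $Y$ from the first node of $T_j^+$ to the last node of $T_j^-$. The remainder $F_0$ lies in $G'$ and is a union of at most $k+t$ paths. Let $D$ be obtained from $G'$ by reversing $F_0$. The reversal changes the number of arcs leaving any set by at most $k+t$. So (a) and (b) apply to every set left, respectively entered, by at most $2t^2+2$ arcs of $D$.

*Step 1: generating functions.* Take an indeterminate $y_e$ for each arc of $D$, and an indeterminate $x_{ef}$ for each pair of *consecutive* arcs, meaning that the head of $e$ is the tail of $f$. We work over the field of complex rational functions in these. For a character $\chi$, let $\Lambda_\chi$ be the matrix indexed by arcs with diagonal entries $y_e/\chi(\gamma_e)$, entries $-x_{ef}$ for consecutive pairs, and zeros elsewhere. It is nonsingular; put $W_\chi=\Lambda_\chi^{-1}$.

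Let $I$ and $J$ be arc sets of equal size. By Jacobi's identity, $\det\Lambda_\chi\cdot\det W_\chi[I,J]$ is, up to sign, the minor of $\Lambda_\chi$ with rows $J$ and columns $I$ deleted. A term of this minor is a system of arc-disjoint trails: $|I|$ of them have their first arcs in $I$ and their last arcs in $J$, and the others are closed. Unused arcs contribute their diagonal entries. Hence

$$\Big(\prod_e\chi(\gamma_e)\Big)\det\Lambda_\chi\cdot\det W_\chi[I,J]=\sum_\Omega m_\Omega\,\chi(\gamma(\Omega)), \tag{3.2}$$

where $\Omega$ ranges over these systems and the $m_\Omega$ are distinct signed monomials independent of $\chi$. Nothing cancels in (3.2). Menger's theorem therefore gives, for any arc sets $R$ and $S$:

(M) some set of at most $\operatorname{rank}W_\chi[R,S]$ arcs meets every walk with first arc in $R$ and last arc in $S$.

Let $R_j$ be the set of arcs of $D$ with tail in $T_j^+$, and $S_j$ the set with head in $T_j^-$. Then

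$$\operatorname{rank}W_\chi[R_j,S_j]\ge 2t^2+3 . \tag{3.3}$$

Otherwise (M) gives a set that contains $T_j^+$, misses $T_j^-$ and is left by at most $2t^2+2$ arcs, contrary to (a) and (b).

*Step 2: eliminating the nontrivial characters.* For $j=1,\dots,t$ in turn, we try to choose a row vector $u_j$ indexed by $R_j$ and a column vector $v_j$ indexed by $S_j$ such that

$$\begin{aligned}
&u_jW_\chi[R_j,S_i]\,v_i=0 &&\text{for all } i<j\text{ and all }\chi,\\
&u_jW_1[R_j,S_j]\,v_j\neq0,\\
&u_jW_{\chi_j}[R_j,S_j]\,v_j=0&&\text{if } j\ge2 .
\end{aligned}\tag{3.4}$$

By (3.3), this is possible for $j=1$. Suppose that it is possible for all $j$, and put

$$\Pi_\chi=\Big(\prod_e\chi(\gamma_e)\Big)\det\Lambda_\chi\cdot\det\big(u_jW_\chi[R_j,S_i]\,v_i\big)_{j,i}.$$

The last matrix is triangular. Thus $\Pi_1\ne0$, while $\Pi_\chi=0$ for $\chi\neq1$. By multilinearity and (3.2), $\Pi_\chi=\sum_\Omega m'_\Omega\chi(\gamma(\Omega))$ with coefficients independent of $\chi$. Here each $\Omega$ has one unit source in each $T_j^+$ and one unit sink in each $T_j^-$. By orthogonality of characters, the coefficients of the systems with any given label sum to $\Pi_1/t\neq0$. So every label occurs.

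Given such an $\Omega$, augment $F_0$ by it. Then add the part of each $T_j^+$ before the source and the part of each $T_j^-$ after the sink. The result is a substitute in $G_a$ with label $\gamma(F_0)+\gamma(\Omega)$. Hence (i) holds.

*Step 3: what a failure implies.* Suppose that the choice is impossible for some $j\ge2$. Write $\chi=\chi_j$, $R=R_j$, $S=S_j$, $V_1=W_1[R,S]$ and $V_\chi=W_\chi[R,S]$. The first line of (3.4) defines a space of vectors $u$ of codimension at most $t^2$. For each $u$ in this space, $uV_1$ is a multiple of $uV_\chi$, since otherwise a suitable $v_j$ exists. The linear map $uV_\chi\mapsto uV_1$ is thus well defined and sends every vector to a multiple of itself. It is therefore multiplication by a scalar $\theta$ of our field, and

$$\operatorname{rank}(V_1-\theta V_\chi)\le t^2 .$$

Let $\mathcal L$ and $\mathcal R$ be the left and right kernels of $V_1-\theta V_\chi$. Differentiating $u(V_1-\theta V_\chi)v=0$ with respect to any one indeterminate, we get

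$$u\,(V_1'-\theta V_\chi'-\theta'V_\chi)\,v=0\qquad(u\in\mathcal L,\ v\in\mathcal R). \tag{3.5}$$

The derivatives of $W_\chi$ with respect to $x_{ef}$ and $y_e$ are, respectively,

$$W_\chi[\,\cdot\,,e]\,W_\chi[f,\cdot\,]\qquad\text{and}\qquad-\chi(\gamma_e)^{-1}W_\chi[\,\cdot\,,e]\,W_\chi[e,\cdot\,],$$

and likewise for $W_1$. So $V_1'$ and $V_\chi'$ have rank at most one. By (3.3), the form $V_\chi$ has rank at least three on $\mathcal L\times\mathcal R$. Hence $\theta'=0$.

Define linear forms $\alpha_e^\chi(u)=uW_\chi[R,e]$ on $\mathcal L$ and $\beta^\chi_e(v)=W_\chi[e,S]v$ on $\mathcal R$, and similarly $\alpha_e^1$ and $\beta_e^1$. Then (3.5) reads

$$\alpha^1_e\otimes\beta^1_e=\theta\chi(\gamma_e)^{-1}\alpha^\chi_e\otimes\beta^\chi_e,\qquad
\alpha^1_e\otimes\beta^1_f=\theta\,\alpha^\chi_e\otimes\beta^\chi_f\quad(e,f\text{ consecutive}).$$

Call $e$ *live* if $\alpha_e^1\ne0$ and $\beta^1_e\neq0$. For a live arc, the first identity gives $\alpha_e^\chi=\lambda_e\alpha^1_e$ and $\beta^\chi_e=\mu_e\beta^1_e$ with $\theta\lambda_e\mu_e=\chi(\gamma_e)$. For consecutive live arcs, the second gives $\theta\lambda_e\mu_f=1$. Multiplying around a closed walk, we obtain

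$$\chi(\gamma(P))=1\quad\text{for every closed walk }P\text{ of live arcs.} \tag{3.6}$$

The columns $W_1[R,e]$ with $\alpha^1_e=0$ are annihilated by $\mathcal L$, so they have rank at most $t^2$. The same holds for the rows $W_1[e,S]$ with $\beta^1_e=0$. By (M), there is a set $Z_1$ of at most $2t^2$ arcs such that every walk from $T_j^+$ to $T_j^-$ in $D-Z_1$ consists of live arcs.

*Step 4: a large strong component.* List the strong components of $D-Z_1$ so that, for each $i$, no arc of $D-Z_1$ leaves the union $X_i$ of the first $i$. Let $i$ be the first index for which $X_i$ is not small. By (a), its complement is small. So the component $K=X_i\setminus X_{i-1}$ contains all but at most $2\rho$ blocks.

By (a) and (b), the set of nodes reachable from $T_j^+$ in $D-Z_1$ has a small complement. So has the set of nodes that reach $T_j^-$. As there are more than $3\rho$ blocks, both sets meet $K$. Hence all arcs of $D-Z_1$ inside $K$ are live. By (3.6) and strong connectivity, there is a nowhere zero complex function $\varphi$ on $K$ with $\varphi(v)=\chi(\gamma_e)\varphi(u)$ for each such arc $e=(u,v)$. This equation is unaffected by reversing $e$, so it holds also for the arcs of $G'-Z_1$ inside $K$.

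Let $Z$ consist of $Z_0$, $Z_1$ and the arcs of $G'$ leaving $X_{i-1}$ or $X_i$. Then $|Z|\le 4ts+3s$. Declare bad the block $B_a$, the exceptional blocks of (c), the blocks not contained in $K$, and those containing an arc of $Z$. There are at most $r$ of them. A walk in $G_a-Z$ between good blocks lies in $G'$ by (c). It can leave neither $X_i$ nor $X_{i-1}$, so it stays in $K$. Finally, $\varphi$ is constant on each good block because the labels on $Y$ vanish. This proves (ii). □

### 3.3. PROOF OF THEOREM 3.1

We use induction on $|\Gamma|$. Choose $M'$ and $q'$ that work for every proper subgroup of $\Gamma$, with $k+3r+2$ in place of $k$. Put $q=q'+3r+1$, and take $M$ sufficiently large in terms of $t$, $r$ and $M'$. If Lemma 3.3(i) holds for some $a$, we are done. This is always so when $\Gamma$ is trivial.

Otherwise (ii) holds for every $a$ with $r<a\le M-r$, and at least $(M-2r)/t$ of these indices share a character $\chi$. Each index declares at most $r$ blocks bad. By Turán's theorem, three of them, $a_1,a_2,a_3$, have blocks that are good for one another; we call these blocks *special*. Let $\varphi_1,\varphi_2,\varphi_3$ be the corresponding functions, and let $Z$ be the union of the three arc sets. As $M$ is large, $Y$ has a subpath $Y'$ that avoids $Z$ and consists of $M'$ consecutive blocks, each good for all three indices, together with the gaps between them.

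Let $\mathcal B$ consist of these $M'$ blocks and the special ones, and let $B^*$ be the first block of $Y'$. Scale each $\varphi_i$ so that $\varphi_i(B^*)=1$. Since $q>|Z|$, every $B\in\mathcal B$ is reached from $B^*$ by a path $P_B$ avoiding $Z$ and all the sets $E_j$. Put $\varphi(B)=\chi(\gamma(P_B))$. Then $\varphi(B)=\varphi_i(B)$ whenever $B$ is good for $a_i$.

We claim that (3.1) holds for every walk in $G-Z$ between blocks of $\mathcal B$. Cut the walk at each visit to a block of $\mathcal B$. A part that is an arc of a special block has label zero and satisfies (3.1). Any other part uses no arc of a special block. Its two ends miss some special block $B_{a_i}$, so (ii) for $a_i$ applies to it. This proves the claim.

Let $G^*$ be the union of all walks in $G-Z$ that begin and end in blocks of $Y'$. For a node $v$ of $G^*$, take a walk $P$ in $G^*$ from such a block $B$ to $v$, and put $\psi(v)=\gamma(P_B)+\gamma(P)$. The walk can be continued to a block of $Y'$, so by the claim $\chi(\psi(v))$ does not depend on the choice. After the shift by $\psi$, all labels of $G^*$ therefore lie in the proper subgroup $\ker\chi$.

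Deleting $Z$ breaks $F$ into at most $k+3r$ paths, and the arcs of each that lie in $G^*$ form a subpath. So $F\cap G^*$ is a union of at most $k+3r+2$ arc-disjoint paths, one of which is $Y'$. Of the $q$ paths joining two blocks of $Y'$, at least $q'$ avoid $Z$ and hence lie in $G^*$. By induction, $F\cap G^*$ has a substitute in $G^*$ with the same label that avoids $E_i$ for some block $B_i$ of $Y'$. Adding $F\setminus G^*$ gives the required $F'$. □

## 4. Prices for an optimal circulation

We return to the problem of Lemma 2.3. Suppose that it is feasible and that $g\neq0$; for $g=0$ the empty set is optimal. Let $F$ be the unique optimum. By (Z), it is a union of fewer than $t$ arc-disjoint cycles. We fix a decomposition of $F$ into at most $k=2t$ arc-disjoint paths $P_i$.

For a *scale* $\sigma>0$, put $\ell(e)=\min\{1,c_e/\sigma\}$. Let $D$ now denote $G$ with $F$ reversed, and call the arcs outside $F$ *forward*. Given *prices* $p:A\to R_{\ge0}$, a forward arc has length $\ell(e)+p(e)$ in $D$, and a reversed arc has length $p(e)$. Let $\delta$ be the resulting distance. The prices are used only in the analysis.

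LEMMA 4.1. *There are integers $Q$ and $H$, depending only on $\Gamma$, with the following property. For every $\sigma$ there are prices with $p(A)\le Q$ such that, for every node $y$, the set*

$$O_y=\{v\mid\delta(y,v)<1/4,\ \delta(v,y)<1/4\}$$

*satisfies $\ell(F[O_y])\le H$.*

*Proof.* Take $M$ and $q$ from Theorem 3.1, and put

$$q_1=2M^3q,\qquad h=4M^2q_1,\qquad \omega=2t^2q_1,\qquad Q=k(\omega+1)(\mathrm{Ram}(M,t)+1),$$

where Ram is the Ramsey number. A *shortcut* consists of a subpath $P_i[a,b]$ of $\ell$-length at least $h$, together with a path from $a$ to $b$ in $D$ whose forward arcs have total $\ell$-length less than one. We say that it is *anchored* at $a$ on $P_i$.

In $D$, a shortcut forms a closed walk. If reversed arcs are given negated costs, this walk has negative cost, and so it contains a negative cycle. By (Z) and the optimality of $F$, no $t$ shortcuts are pairwise arc-disjoint.

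We claim that some prices with $p(A)\le Q$ give the arc set of every shortcut total price at least one. Suppose not. By linear programming duality, we can give the shortcuts nonnegative weights of total more than $Q$ so that each arc carries weight at most one. Some path $Y=P_i$ then anchors weight more than $Q/k$, and each of its nodes anchors at most one. So $Y$ has $\mathrm{Ram}(M,t)$ node-disjoint subpaths, which we call blocks, each anchoring weight at least $\omega$. The shortcuts anchored in a block whose subpaths $Y[a,b]$ extend beyond it share an arc, so their weight is at most $1<\omega$. Thus each block contains a whole subpath $Y[a,b]$, and costs at least $h\sigma$.

For each block, draw independently a shortcut anchored in it, with probability proportional to weight. Call two blocks *adjacent* if their shortcuts share an arc with probability at least $1/t^2$. Among any $t$ blocks two are adjacent, by the union bound. Hence there are pairwise adjacent blocks $B_1,\dots,B_M$.

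Fix $i\neq j$, and condition on the shortcuts of $B_i$ and $B_j$ sharing an arc. Their union then contains a path of $D$ from $B_i$ to $B_j$ of forward $\ell$-length less than two. This random path uses any given arc with probability at most $2t^2/\omega=1/q_1$. By integrality of minimum cost flows, there are $q_1$ arc-disjoint paths from $B_i$ to $B_j$ in $D$, of total forward $\ell$-length less than $2q_1$, that use only arcs of shortcuts. Let $C$ be the set of their forward arcs, over all pairs $(i,j)$. Each of these arcs has $\ell(e)<1$, so

$$c(C)<2M^2q_1\sigma=h\sigma/2 .$$

Reversing the circulation $F$ does not change the number of arcs leaving any set. By Menger's theorem, the subgraph $F\cup C$ of $G$ also has $q_1$ arc-disjoint paths from $B_i$ to $B_j$. Give each arc $e$ of each of the $M$ blocks $B$ the mass $c_e/c(B)$, so that the total mass is $M$. For each pair $(i,j)$, keep the $q$ paths of least mass. All kept paths together have mass at most $M^3q/q_1=1/2$. So the set $E_i$ of arcs of $B_i$ lying on no kept path has $c(E_i)\ge h\sigma/2$.

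We now have a $(k,M,q)$-configuration in $F\cup C$. Theorem 3.1 gives a circulation of label $g$ and cost at most $c(F)+c(C)-c(E_i)<c(F)$. This contradiction proves the claim.

Take prices as in the claim. By greedily deleting at most $2Q$ arcs, split the paths $P_i$ into at most $k+2Q$ subpaths of price at most $1/2$ each. Let $a$ and $b$ be the first and last nodes of $O_y$ on one of these. Then $\delta(a,b)<1/2$. The part between $a$ and $b$ has $\ell$-length less than $h$, for otherwise we would have a shortcut of price less than one. So $H=(k+2Q)h+2Q$ suffices. □

## 5. Polynomial algorithm

### 5.1. AUXILIARY NETWORKS

We define a polynomial family of node sets that can be computed without knowing $F$. We use the scales $\sigma=1,2,\dots,2^T$, where $T=\lceil\log_2c(A)\rceil=O(m^3)$. An *out-ball* consists of the nodes at most a given distance from its center, and an *in-ball* of the nodes at most a given distance to it. The center may be a node or a node set.

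For each scale and each $b\in Z^N$ with $\|b\|_1\le96Q$, compute an arc set $E_b$ of minimum $\ell$-length with $\partial E_b=b$, if there is one. The auxiliary network $D_b$ has the arcs of $E_b$ reversed with length zero, and the other arcs with length $\ell$. A *basic set* is an out-ball or in-ball around a single node in one of these networks. There are $(T+1)n^{O(Q)}$ basic sets, and they can be listed in polynomial time.

Fix a scale $\sigma$ and the prices of Lemma 4.1, and put $\eta=1/12$.

LEMMA 5.1. *Let $J$ be a path with $\ell(J)\le\eta/8$, and let $K$ be an arc set. Let $U$ be an out-ball (in-ball) for $\delta$, centered at the nodes of $J$, of radius at least $\eta/2$. Then some basic set contains $J$, lies in $U$, and is left (entered) by at most $48Q+96\ell(K)$ arcs of $K$.*

*Proof.* By symmetry we treat out-balls. Put $\pi(v)=\min\{\delta(J,v),\eta/2\}$. Along an arc $e\notin F$, the function $\pi$ rises by at most $\ell(e)+p(e)$. Along an arc $e\in F$, it falls by at most $p(e)$. As $F$ is a circulation, the total rise on $F$ equals the total fall. Therefore any $j$ arc-disjoint paths of $G$ from $J$ to $N\setminus U$ have total $\ell$-length at least $j\eta/2-Q$.

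Let $j\ge0$ be the largest number of such paths having total length at most $j\eta/4$. Then $j\le 4Q/\eta=48Q$. Let $b$ be the boundary of a shortest family of $j$ such paths. Since $\ell>0$, the set $E_b$ is itself such a shortest family, and none of its arcs has its head on $J$. So $J$ is a path of $D_b$.

Let $a$ be the first node of $J$. Every path in $D_b$ from $a$ to $N\setminus U$ is longer than $\eta/4$, since otherwise augmenting along it would contradict the choice of $j$. Hence every out-ball around $a$ in $D_b$ with radius in $[\eta/8,\eta/4)$ contains $J$ and lies in $U$.

The distance from $a$ is nondecreasing along each path of $E_b$, so at most $j$ arcs of $E_b$ leave the ball. Any other arc $e$ leaves it only for radii in an interval of length at most $\ell(e)$. Averaging over the radius completes the proof. □

### 5.2. WINDOWS

A *place* is a pair $(i,v)$ with $v$ on $P_i$. A *piece* is a subpath of some $P_i$, regarded as a set of places. An *$X$-piece* is a maximal piece whose nodes lie in $X$.

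A *certificate* for a node set $X$ is a list of pairs $(I,S)$, each consisting of a piece $I$ and a basic set $S$ disjoint from $I$. We require that $X$ be the intersection of the listed sets, and that every place outside $X$ belong to a listed piece. The empty list is a certificate for $N$. Put

$$\kappa=k+96Q,\qquad L=\max\{H,\kappa\},\qquad \mu=5\kappa+96Q+192L .$$

We call $X$ a *window at scale $\sigma$* if it has a certificate of at most $\mu$ pairs and $\ell(F[X])\le L$. There are then at most $\mu+k$ $X$-pieces, since each begins a path $P_i$ or directly follows a listed piece.

The next lemma passes to a finer scale without lengthening certificates.

LEMMA 5.2. *There is an integer $z\ge L$, depending only on $\Gamma$, with the following property. If $X$ is a window at scale $2\sigma$, then $F[X]$ is covered by at most $z$ sets, each of which is a single arc of $F$ or is $F[X']$ for a window $X'$ at scale $\sigma$.*

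*Proof.* We use $\ell$ and $\delta$ of scale $\sigma$, so that $\ell(F[X])\le2L$.

An arc $e\in F$ enters an out-ball for $\delta$ with a given center only for radii in an interval of length at most $p(e)$. The same holds for leaving an in-ball. Equally many arcs of $F$ enter and leave any set. So every interval of length at least $\eta/2$ contains a radius for which at most $4Q/\eta=48Q$ arcs of $F$ cross the border of the ball. All balls below are chosen with such radii.

Fix a certificate of $X$ with at most $\mu$ pairs, and call its pairs *old*. By greedily deleting at most $16L/\eta$ arcs, split the $X$-pieces into *short* pieces of length at most $\eta/8$. The short and old pieces together cover all places. Mark the first node of each of them. A piece with no marked node lies within one short or old piece, namely any that contains its last place.

Around each marked node, take an out-ball and an in-ball with radii in $[\eta,2\eta)$. Split the short pieces further by deleting all arcs that cross the border of one of these balls. The numbers of marks, deleted arcs and resulting pieces are bounded in terms of $\Gamma$. It therefore suffices to put each resulting piece $J$ inside a window at scale $\sigma$.

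Take an out-ball $U^+$ and an in-ball $U^-$ centered at $J$, with radii in $[\eta/2,\eta)$, and put $U=U^+\cap U^-$. There are at most $\kappa$ $U$-pieces, and at most $\kappa$ maximal pieces outside each of $U^+$ and $U^-$. We divide the $U$-pieces into *kept* and *dropped* ones.

*Case 1: $U$ contains a marked node $y$.* Then $J$ meets both balls around $y$, and so lies inside both. By the triangle inequality and $3\eta=1/4$, we have $U\subset O_y$. We keep all $U$-pieces. Their total length is at most $H$.

*Case 2: $U$ contains no marked node.* We keep the $U$-pieces that lie in short pieces. Their total length is at most $\kappa\eta/8$. The others lie in old pieces, and we drop them.

In either case the kept pieces have total length at most $L$. Applying Lemma 5.1 to their arcs, we obtain basic sets $S^+\subset U^+$ and $S^-\subset U^-$ containing $J$. Form the following list:

1. each maximal piece outside $U^\pm$, paired with $S^\pm$;
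2. each maximal subpiece of a kept piece outside $S^\pm$, paired with $S^\pm$;
3. each dropped piece, paired with the set of an old pair whose piece contains it.

The list has at most $2\kappa+2(\kappa+48Q+96L)+\kappa=\mu$ pairs. Let $X'$ be the intersection of its sets. It contains $J$, because every old set contains $X$.

A place in no listed piece lies on a kept piece and in $S^+\cap S^-$. Old sets are listed only in Case 2, where kept pieces lie in $X$. So such a place lies in $X'$, and the list is a certificate. Finally, all places in $X'$ lie on kept pieces, and hence $\ell(F[X'])\le L$. □

### 5.3. DESCRIPTION OF THE ALGORITHM

Let $\mathcal X$ be the family of intersections of at most $\mu$ basic sets, including $N$. A *key* is a triple $(X,b,g')$ with $X\in\mathcal X$, $b\in Z^N$, $\|b\|_1\le2(\mu+k)$ and $g'\in\Gamma$. A table holds at most one arc set for each key.

**algorithm** GROUP_FLOW
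**begin**
  compute $\mathcal X$, and start with an empty table;
  **for** $i=0,\dots,T$ **do begin**
    let $\mathcal E$ consist of all single arcs and all current entries;
    **for** each union $E$ of at most $z$ members of $\mathcal E$ and each $X\in\mathcal X$ **do**
      **if** $(X,\partial(E[X]),\gamma(E[X]))$ is a key whose entry is missing or costlier than $E[X]$
      **then** store $E[X]$ under this key
  **end**;
  return the entry of $(N,0,g)$, or "infeasible" if there is none
**end**;

THEOREM 5.3. *For fixed $\Gamma$, the algorithm GROUP_FLOW solves the problem of Lemma 2.3 in polynomial time.*

*Proof.* The numbers $Q$, $\mu$ and $z$ depend only on $\Gamma$. So there are polynomially many keys, and each of the $O(m^3)$ rounds takes polynomial time. Any entry of $(N,0,g)$ is a circulation of label $g$, so infeasible instances are reported correctly. If $g=0$, the empty union gives the optimum. Otherwise let $F$ be the optimum, as above.

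For a window $X$, the triple $(X,\partial(F[X]),\gamma(F[X]))$ is a key. If $E\subset A[X]$ has the same boundary and label as $F[X]$, then $(F\setminus F[X])\cup E$ is a circulation of label $g$. Hence $F[X]$ is the unique cheapest candidate for this key. Once generated, it is stored and never replaced.

We show that after round $i$ the table holds $F[X]$ for every window $X$ at scale $2^i$. At scale one every arc has $\ell(e)=1$, so $F[X]$ is a union of at most $L\le z$ single arcs. For $i\ge1$, Lemma 5.2 and the induction hypothesis give a union $E$ of at most $z$ members of $\mathcal E$ with $F[X]\subset E\subset F$. Then $E[X]=F[X]$.

At scale $2^T$ we have $\ell(F)\le1$, so $N$ is a window and the algorithm returns $F$. □

Theorem 2.1 now follows from Lemma 2.3 and Theorem 5.3.

## 6. Concluding remark

We have shown that a side constraint over a fixed finite abelian group leaves the minimum cost flow problem solvable in deterministic strongly polynomial time. The flows $(x,Bx)$ defined by a network matrix $B$ are, up to the orientation of arcs, the circulations of a digraph. So Theorem 2.1 covers the network case of the congruency- and group-constrained problems of [12,13], for arbitrary objectives bounded on the relaxation.

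The exponent of our running time grows quickly with $|\Gamma|$, and the algorithm is not meant for practical use. It gives no polynomial bound when the modulus is part of the input, and hence none for an integer equation $c^2x=\lambda$ on general flows. Nor does the argument treat general totally unimodular systems or nonbipartite matchings. A natural next question is whether the exponent can be made independent of the group.
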